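# Rare Groups Create a Computational Barrier for Learning Bayesian Networks from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with a known graph and $m$ table entries can be learned from a number of samples nearly linear in $m$, even if a small fraction of them is corrupted. Polynomial-time learners are known to achieve this when every configuration of every node's parents is frequent. Whether that condition can be removed has been open. We show that it cannot, assuming that noisy planted constraint satisfaction is hard below its conjectured threshold. For every constant corruption rate, however small, an efficient learner needs $m^{5/4-o(1)}$ samples to reach total variation error $0.4$. This holds for two-layer networks with balanced tables, and also for networks of in-degree two. For low-degree polynomial tests, the corresponding bound is unconditional. The proof builds on a mechanism from fairness-aware learning: an adversary that controls little of the data can control almost all of a rare group.

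## 1 Introduction

Bayesian networks are a standard model for high-dimensional discrete data. When the graph is known and the data is clean, they are easy to fit. For each node and each assignment to its parents, one records how often the node takes each value. The model is therefore a table of frequencies within overlapping *groups* of the population, with one group for each parental configuration.

A few corrupted records can ruin this estimate. Cheng et al. (2018) asked for learners that tolerate an $\alpha$ fraction of arbitrary corruptions and have three properties: polynomial running time, nearly optimal sample size, and error independent of the dimension. They gave such a learner for balanced tables, provided that the probability $P_0$ of the rarest group is large compared to $\alpha$. Cheng and Lin (2021) improved the running time and the error, but also need a lower bound on $P_0$. With unlimited computation no such condition is needed. It has remained unknown whether the three properties can be achieved together for all networks.

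The ratio $\alpha/P_0$ also governs a different problem. Konstantinov and Lampert (2022) showed that it determines the unavoidable unfairness of a classifier learned from corrupted data. In their analysis, the adversary's influence on a group-conditional frequency is measured by its share *of that group*. Their adversary uses this share to supply opposite labels, until different clean distributions produce the same data. By itself this does not obstruct density estimation, because a rare group contributes little to total variation distance. We show that it becomes an obstruction when many rare groups overlap.

**Contributions** We construct networks in which almost every individual belongs to an informative group, while *a single tiny part of the population makes up almost all of each such group*. The adversary first cancels the label bias in every group. This leaves correlations between labels, which are what efficient robust learners look for. It then uses its control of the groups to cancel those correlations as well.

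Under the planted constraint satisfaction assumption, it follows that *no efficient learner attains error $0.4$ from $m^{5/4-\gamma}$ samples, for any constants $\alpha,\gamma>0$*. An inefficient learner attains error $O(\alpha)$ from $\widetilde O(m/\alpha^2)$ samples. The three properties above are thus incompatible in general. We also prove, with no assumption, that low-degree tests cannot distinguish our corrupted networks from the uniform distribution.

## 2 Related work

We know of no earlier polynomial gap between the statistical and the computational sample complexity of robustly learning a Bayesian network with a known graph. Three lines of work are closest.

**Robust learning of graphical models** Diakonikolas et al. (2016) gave efficient robust learners for product distributions. For general graphs, the best guarantees are those of Cheng et al. (2018) and Cheng and Lin (2021), stated in Section 5. Diakonikolas et al. (2022) showed that efficient statistical query algorithms cannot achieve error $o(\alpha\sqrt{\log(1/\alpha)})$ for product distributions. That result concerns a logarithmic factor in the error, whereas ours excludes every error bound that tends to zero with $\alpha$. Polynomial sample gaps are known for other robust tasks, such as sparse mean estimation (Diakonikolas et al., 2017; Brennan and Bresler, 2020).

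**Indistinguishability under corruption** The method of induced distributions is due to Kearns and Li (1993), and our starting point is its application to rare groups by Konstantinov and Lampert (2022). Matching only low-order moments, to obtain computational lower bounds, follows Diakonikolas et al. (2017). Our cancellation step uses a dual polynomial, as in work on bounded indistinguishability (Bogdanov et al., 2016) and on extremal $k$-wise independent distributions (Peled et al., 2011). Its support follows a rescaled limiting zero distribution of Charlier polynomials (see Kuijlaars and Van Assche, 1999). We prove the estimates we need directly.

**Random constraint satisfaction** Feldman et al. (2015) identified $n^{r/2}$ as the algorithmic threshold for planted problems of distribution complexity $r$. Kothari et al. (2017) proved sum-of-squares lower bounds for the corresponding refutation problems over arbitrary finite alphabets. Daniely et al. (2013) used an assumption of this kind to obtain a trade-off between samples and time for learning sparse halfspaces.

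## 3 Preliminaries

We define the learning problem, the adversary and the hardness assumption.

### 3.1 Learning Bayesian networks

Let $G$ be a directed acyclic graph on $d$ nodes. A *Bayesian network* on $G$ is a distribution $\mathbb P$ on $\{\pm1\}^d$ that factorizes into the conditional laws of the nodes given their parents. A *group* is a node together with an assignment to its parents. We write $m$ for the number of groups, which is the size of the conditional probability table, and $P_0$ for the smallest probability of a group. The network is *$c$-balanced* if all table entries lie in $[c,1-c]$.

A learner receives $G$ and $N$ data points. It outputs a distribution $\widehat{\mathbb P}$ in a form that allows its probabilities to be evaluated in polynomial time. This includes Bayesian networks on any graph. The learner may be randomized, and it is *efficient* if it runs in time polynomial in $m$ and $N$.

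### 3.2 Learning against an adversary

We use the corruption model of Cheng et al. (2018). First, $N$ points are drawn independently from $\mathbb P$. An *adversary of power $\alpha$* then inspects them and replaces at most $\alpha N$ of them. A learner *has error $\varepsilon$* on a class of networks if, for every network in the class and every such adversary, $d_{TV}(\widehat{\mathbb P},\mathbb P)\le\varepsilon$ with probability at least $2/3$.

### 3.3 Planted constraint satisfaction

A *channel* $\Phi$ assigns to every $y\in\Sigma^K$ a distribution $\Phi(\cdot\mid y)$ on a finite set, where $\Sigma$ is a finite alphabet. It is *noisy* if all of its probabilities are positive. Let $Y$ be uniform on $\Sigma^K$ and let $W\sim\Phi(\cdot\mid Y)$. The channel has *complexity at least $r$* if $W$ is independent of $Y_S$ for every $S\subseteq[K]$ with $|S|<r$.

A *secret* $z$ consists of $K$ independent uniformly random functions $z_j:[n]\to\Sigma$. For $x\in[n]^K$, write $z(x)=(z_1(x_1),\dots,z_K(x_K))$. The *planted distribution* $\mathbb Q_z$ draws $X$ uniformly from $[n]^K$ and then draws $W\sim\Phi(\cdot\mid z(X))$. The *null distribution* draws $X$ uniformly, and independently draws $W$ from $\mathbb E_Y\Phi(\cdot\mid Y)$.

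**Assumption 1.** *Fix $\gamma>0$, $r\ge3$ and a noisy channel of complexity at least $r$. Given at most $n^{r/2-\gamma}$ independent samples, every algorithm running in time polynomial in $n$ has advantage $o(1)$ in distinguishing the planted distribution, with a random secret, from the null distribution.*

This is a partite, finite-alphabet form of the conjecture that the threshold of Feldman et al. (2015) is optimal. Noise is required because Gaussian elimination solves some noiseless instances.

### 3.4 The limits of efficient learning against an adversary

Our lower bounds fix $\alpha$ first, then a sequence of graphs, and let $m\to\infty$. The learner may be tailored to these graphs, and its sample size and running time may depend on $\alpha$ in any way. Since $\alpha$ is arbitrary, a lower bound for error $0.4$ excludes every dimension-independent guarantee that vanishes as $\alpha\to0$.

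## 4 Lower bounds

We state the hardness results and outline the construction behind them. **Full proofs are given in Appendix A.**

### 4.1 Hardness for efficient learners

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\alpha,\gamma\in(0,1)$. There is a sequence of two-layer graphs, with $m\to\infty$, on which no efficient learner using $N\le m^{5/4-\gamma}$ samples has error $0.4$ against adversaries of power $\alpha$. This holds even for the class of $\frac14$-balanced networks whose root nodes are uniform, for which $P_0=\Theta(1/m)$.*

The theorem rests on two channels of constant size. The first describes the clean network and the second describes its corrupted version.

**Lemma 1.** *For all $\beta,\eta\in(0,1)$ there are an alphabet $\Sigma$, integers $K$ and $p\ge3$, a finite set $E$, sets $\mathrm{pa}(e)\subseteq[K]$ of size $p$ for $e\in E$, and channels $\Phi^{\rm cl},\Phi^{\rm ad}$ from $\Sigma^K$ to $\{\pm1\}^E$ with the following properties. Here $Y$ is uniform on $\Sigma^K$.*

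*(a) Under $\Phi^{\rm cl}(\cdot\mid y)$, the coordinates $W_e$ are independent. The mean of $W_e$ lies in $[-\frac12,\frac12]$ and depends only on $y_{\mathrm{pa}(e)}$.*

*(b) $\mathbb E\,d_{TV}(\Phi^{\rm cl}(\cdot\mid Y),\text{uniform})\ge0.999$.*

*(c) $\mathbb E\,d_{TV}(\Phi^{\rm cl}(\cdot\mid Y),\Phi^{\rm ad}(\cdot\mid Y))\le\beta$.*

*(d) $\Phi^{\rm ad}$ is noisy, its output on $Y$ is uniform, and it has complexity at least $r$ for an integer $r\ge(\frac52-\eta)p$.*

The network has one $n$-valued attribute for each $j\in[K]$ and one label for each $e\in E$. Its table has size $m=\Theta(n^p)$, while the threshold in Assumption 1 is $n^{r/2}\approx m^{5/4}$.

**Proof (Sketch).** Let $\mu$ be a large integer. Each individual has $\mu^2$ shared attributes, and the secret *marks* each attribute value with probability $1/\mu$. The set $M$ of an individual's marked attributes therefore has size about $\mu$. Each label looks at a set $J$ of slightly fewer than $\mu$ shared attributes, and is biased if $J\subseteq M$. Almost everybody has some biased labels.

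Call an individual *crowded* if $|M|$ exceeds $\mu$ by many standard deviations. Crowded individuals are a vanishing fraction of the population. Conditionally on $J\subseteq M$, however, $|M|$ is about $2\mu$. So they form almost all of any group with a biased label, and the adversary can afford to relabel every one of them.

Each label also looks at $\mu$ private attributes. The direction of its bias is a product of secret signs, one for each attribute it looks at. A correlation among $j$ labels then involves at least about $(j+1)\mu$ attributes, which reaches $5\mu$ when $j\ge4$.

It remains to treat $j\le3$. By relabelling a few uncrowded individuals, the adversary makes all correlations of orders one and three vanish. A positive correlation of order two remains. The adversary offsets it by placing very small correlations on crowded individuals. With the right choice of these, the total vanishes even after conditioning on almost $2\mu$ further attributes. Order two then also involves about $5\mu$ attributes, while each label has only about $2\mu$ parents. ∎

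**Discussion** Cheng et al. (2018) suggested that a lower bound on $P_0$ is needed so that each group is observed often enough. In Theorem 1 a shortage of observations is not the obstacle. With $m^{5/4-\gamma}$ samples and $\gamma<1/4$, every group is observed polynomially many times, and an inefficient learner succeeds. The difficulty lies in finding the small part of each group whose labels can be trusted.

### 4.2 Hardness with in-degree two

A balanced network of bounded in-degree has no rare groups, so Theorem 1 needs large in-degree. Without balance, two parents per node suffice.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\alpha,\gamma\in(0,1)$. There is a sequence of graphs of in-degree at most two, with $d\to\infty$ nodes, on which no efficient learner using $N\le d^{5/4-\gamma}$ samples has error $0.4$ against adversaries of power $\alpha$.*

Here $m\le4d$, so $\widetilde O(d/\alpha^2)$ samples suffice statistically.

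### 4.3 An unconditional bound for low-degree tests

A statistic has *sample degree* at most $D$ if it is a sum of functions that each depend on at most $D$ data points (Brennan et al., 2021). This includes all polynomials of degree $D$, the class of tests used in the low-degree method (Hopkins, 2018). Let $\mathbb U$ denote the uniform distribution.

**Theorem 3.** *Let $\alpha,\gamma\in(0,1)$. There is $\delta>0$ such that the following holds on the graphs of Theorem 1. There are a random $\frac14$-balanced network $\mathbb P_z$ and a distribution $\mathbb Q_z$ with*
$$\mathbb E_z\,d_{TV}(\mathbb P_z,\mathbb Q_z)\le\alpha/100,\qquad \mathbb E_z\,d_{TV}(\mathbb P_z,\mathbb U)\ge0.999,$$
*such that, uniformly over $N\le m^{5/4-\gamma}$ and statistics $T$ of sample degree at most $m^\delta$,*
$$\big|\mathbb E_z\mathbb E_{\mathbb Q_z^N}T-\mathbb E_{\mathbb U^N}T\big|\le o(1)\sqrt{\operatorname{Var}_{\mathbb U^N}T}.$$

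## 5 Upper bounds

The following standard consequence of the minimum distance method (Yatracos, 1985) shows that the barrier is computational. **A proof is included in Appendix B.**

**Proposition 4.** *For every graph and every $\alpha\in(0,\frac12)$, there is a learner, not necessarily efficient, that uses $O(m\log(d/\alpha)/\alpha^2)$ samples and has error $7\alpha$ against adversaries of power $\alpha$.*

Two efficient learners are known for $c$-balanced networks with $\widetilde O(m/\alpha^2)$ samples.

| Learner | Condition | Error |
|---|---|---|
| Cheng et al. (2018, Theorem 3) | $P_0=\Omega(\alpha\sqrt{\log(1/\alpha)}/c)$ | $O(\alpha\sqrt{\log(1/\alpha)}/(cP_0))$ |
| Cheng and Lin (2021, Theorem 5.1) | $P_0=\widetilde\Omega(\alpha^{2/3}c^{-1/3})$ | $O(\alpha\sqrt{\log(1/\alpha)}/\sqrt{cP_0})$ |

Under Assumption 1, Theorem 1 shows that $P_0$ cannot be eliminated from these guarantees, even when $c=\frac14$.

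## 6 Discussion

We have shown that the vulnerability of rare groups, a statistical limit in fair classification, becomes a computational limit in density estimation.

**Implications of our results** For general Bayesian networks, robustness and computational efficiency together cost a polynomial factor in sample size, although each alone costs at most logarithmic factors. For arbitrary efficient learners this conclusion is conditional on Assumption 1. Lemma 1 and Theorem 3 are unconditional.

**Extensions to larger samples** We do not claim that the exponent $5/4$ is optimal. Our results also leave open whether an efficient learner can attain dimension-independent error on all graphs from some larger polynomial number of samples.

**Extensions to other adversarial models** The adversary of Theorem 1 changes only labels, but it chooses which records to change. The malicious adversary studied by Konstantinov and Lampert (2022) controls a random subset of the records, so it cannot relabel all crowded individuals. Whether the gap persists in that model is open.

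## References

- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.
- Y. Cheng, I. Diakonikolas, D. Kane and A. Stewart. Robust learning of fixed-structure Bayesian networks. *NeurIPS*, 2018. arXiv:1606.07384.
- Y. Cheng and H. Lin. Robust learning of fixed-structure Bayesian networks in nearly-linear time. *ICLR*, 2021. arXiv:2105.05555.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
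- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- I. Diakonikolas, D. Kane and Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. *COLT*, 2022.
- V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
- S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.
- M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.
- N. Konstantinov and C. H. Lampert. Fairness-aware PAC learning from corrupted data. *JMLR*, 23, 2022.
- P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- A. Kuijlaars and W. Van Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *Journal of Approximation Theory*, 1999.
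- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 2011.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

# Supplementary Material

- **Appendix A** proves the lower bounds. Section A.1 constructs the weights that cancel pairwise correlations, Section A.2 proves Lemma 1, and Section A.3 derives the theorems.
- **Appendix B** proves Proposition 4.

## Appendix A. Lower bounds proofs

Throughout, $\mu$ is a large integer and $\Delta=\lceil\mu^{2/3}\rceil$.

### A.1 Cancellation tools

We first find interpolation nodes with small Lagrange coefficients.

**Lemma 2.** *For every $\eta\in(0,1)$ there are $t_0,c_0>0$ such that, for all large $\mu$, some set $\mathcal N$ of at least $(2-\eta)\mu$ integers in $[t_0\mu,4\mu]$ satisfies*
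$$\prod_{x'\in\mathcal N\setminus\{x\}}\frac{x'}{|x-x'|}\le e^{-c_0\mu}\,\frac{\mu^x}{x!}\qquad\text{for all }x\in\mathcal N.$$

**Proof.** For a bounded function $g\ge0$ on $[0,4]$, put
$$V_g(t)=\int g(s)\ln\frac{s}{|t-s|}\,ds,\qquad \Lambda(t)=t-t\ln t.$$

**Step 1** Let $H=2+2\cos\phi$, with $\phi$ uniform on $[0,2\pi]$, and let $\rho(s)=\Pr(H>s)$. Then $0\le\rho\le1$ and $\int_0^4\rho=\mathbb EH=2$.

Any $t\in[0,4]$ can be written as $2+2\cos\vartheta$, and then $|H-t|=|e^{i\phi}-e^{i\vartheta}|\,|e^{i\phi}-e^{-i\vartheta}|$. The logarithm of each factor has mean zero, so $\mathbb E\ln|H-t|=0$. Shifting the variable of integration gives
$$\int_0^H\big(\ln s-\ln|s-t|\big)\,ds=\int_0^t\ln|H-s|\,ds-\int_0^t\ln s\,ds.$$
Taking expectations yields $V_\rho(t)=\Lambda(t)$ on $[0,4]$.

**Step 2** We modify $\rho$ to obtain a strict inequality. Fix $a\in(\frac12,1)$ with $2a^2>2-\eta/2$. For a small $t_0\in(0,\eta/2)$, let $g(s)=a\rho(s/a)$ on $[t_0,4a]$ and $g(s)=0$ elsewhere. Then $g\le1$ and $\int g>2-\eta$.

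Let $t\in[t_0,4a]$. Rescaling Step 1 and bounding the contribution of the omitted interval $[0,t_0]$ gives
$$V_g(t)\le a^2\Lambda(t/a)+\int_0^{t_0}\ln\frac ts\,ds=a^2\Lambda(t/a)+t_0\Big(1+\ln\frac t{t_0}\Big).$$
Since $\ln(1/a)\ge1-a$,
$$\Lambda(t)-a^2\Lambda(t/a)=(1-a)\Lambda(t)+at\ln\frac1a\ \ge\ h(t):=(1-a)\,t\Big(\frac32-\ln t\Big).$$
The function $h$ is positive on $(0,4]$, because $\ln4<\frac32$.

Put $t_1=e^{-2/(1-a)}$. For $t\le t_1$ we have $t_0(1+\ln(t/t_0))\le t\le h(t)/2$. On $[t_1,4]$, $h$ is bounded away from zero, so $t_0(1+\ln(t/t_0))\le h(t)/2$ there as well once $t_0$ is small. Fix such a $t_0$. Then, for some $c_0>0$,
$$V_g(t)\le\Lambda(t)-4c_0\qquad\text{on }[t_0,4a].\tag{1}$$

**Step 3** Let $\bar g(t)=\int_0^tg$. Let $\mathcal N$ consist of the positive integers $x\le4a\mu$ for which
$$\lfloor\mu\bar g(x/\mu)\rfloor>\lfloor\mu\bar g((x-1)/\mu)\rfloor.$$
Since $g\le1$, each such increase equals one. So, uniformly in $t$, the number of nodes in $[0,t\mu]$ is $\mu\bar g(t)+O(1)$. All nodes exceed $t_0\mu$, and $|\mathcal N|\ge(2-\eta)\mu$ for large $\mu$.

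Fix $x\in\mathcal N$, and put $t=x/\mu$ and $f_t(s)=\ln\big(s/\max\{|t-s|,c_0\}\big)$. These functions are bounded and Lipschitz on $[t_0,4a]$, uniformly in $t$. Integration by parts therefore gives
$$\sum_{x'\in\mathcal N\setminus\{x\}}f_t(x'/\mu)=\mu\int f_t\,g+O(1)\le\mu V_g(t)+O(1).$$
The nodes are distinct integers. Removing the truncation at $c_0$ thus increases the sum by at most
$$2\sum_{1\le j\le c_0\mu}\ln\frac{c_0\mu}{j}\le2c_0\mu.$$
By (1), the logarithm of the product in the lemma is at most $\mu\Lambda(t)-2c_0\mu+O(1)$. Stirling's formula gives $\ln(\mu^x/x!)=\mu\Lambda(t)-O(\log\mu)$, and the claim follows. ∎

**Lemma 3.** *For every $\eta\in(0,1)$ there is $c_1>0$ such that the following holds for all large $\mu$. For each integer $u\in[\mu-\Delta,\mu+\Delta]$ there is a function $\psi_u$ on the nonnegative integers such that:*

*(i) $\psi_u(x)=1$ for $x\le\mu+\Delta-u$;*

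*(ii) $|\psi_u(x)|\le e^{-c_1\mu}$ for $x>\mu+\Delta-u$, and $\psi_u(x)=0$ for $x>4\mu$;*

*(iii) if $B$ is a sum of $\mu^2-u$ independent Bernoulli$(1/\mu)$ variables, then $\psi_u(B)$ has conditional mean zero given any fewer than $(2-\eta)\mu$ of them.*

**Proof.** Write $b(x)=\Pr(B=x)$. Uniformly in $u$ and $x\le4\mu$,
$$b(x)=\binom{\mu^2-u}{x}\mu^{-x}\Big(1-\frac1\mu\Big)^{\mu^2-u-x}=\Theta\Big(e^{-\mu}\frac{\mu^x}{x!}\Big).\tag{2}$$
Let $\mathcal I=\{0,\dots,\mu+\Delta-u\}\subseteq[0,2\Delta]$. By (2), $\sum_{v\in\mathcal I}b(v)\le e^{-\mu+o(\mu)}$.

Take $\mathcal N$ from Lemma 2. For large $\mu$, all nodes exceed $2\Delta$. For $x\in\mathcal N$, let
$$\lambda_x(v)=\prod_{x'\in\mathcal N\setminus\{x\}}\frac{v-x'}{x-x'}.$$
For $v\in\mathcal I$ we have $|v-x'|\le x'$, so $|\lambda_x(v)|\le e^{-c_0\mu}\mu^x/x!$. Define $\psi_u=1$ on $\mathcal I$,
$$\psi_u(x)=-\frac1{b(x)}\sum_{v\in\mathcal I}b(v)\lambda_x(v)\quad\text{for }x\in\mathcal N,$$
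and $\psi_u=0$ elsewhere. Then (i) holds, and (2) gives (ii) with $c_1=c_0/2$.

By Lagrange interpolation, $\mathbb E[\psi_u(B)q(B)]=0$ for every polynomial $q$ of degree less than $|\mathcal N|$. Given $B$, a product of $j$ distinct summands has mean $\binom Bj/\binom{\mu^2-u}{j}$, which is a polynomial of degree $j$ in $B$. Hence $\psi_u(B)$ is orthogonal to every such product with $0\le j<(2-\eta)\mu$. Products of subsets of a set of bits span all functions of those bits, which proves (iii). ∎

### A.2 Proof of Lemma 1

**Step 1: parameters.** Put $R=3/\beta$ and $\theta=1/(4R)$. Let $\xi$ take the values $1$, $-R$ and $2R$ with probabilities proportional to
$$1,\qquad\frac{4R^2-1}{3R^3},\qquad\frac{R^2-1}{6R^3}.$$
Direct calculation gives
$$\mathbb E\xi=\mathbb E\xi^3=0,\qquad\Pr(\xi\ne1)\le\frac3{2R}=\frac\beta2,\qquad|\theta\xi|\le\frac12.\tag{3}$$
Let $\kappa=\theta^2\mathbb E\xi^2\le\frac14$. Fix an integer $A$ with $2e^{-A\theta^2/8}\le0.0005$. These constants do not depend on $\mu$, which we now take sufficiently large. Put $\ell=\mu-\Delta$.

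**Step 2: attributes and labels.** The first $\mu^2$ attributes are shared. For every $\ell$-element set $J\subseteq[\mu^2]$, the set $E$ contains $A$ labels $e$ with $J_e=J$. Each label also has its own set $I_e$ of $\mu$ private attributes. These sets are disjoint from each other and from $[\mu^2]$. Thus
$$K=\mu^2+\mu|E|,\qquad\mathrm{pa}(e)=J_e\cup I_e,\qquad p=\ell+\mu\le2\mu.$$

Let $\Sigma=[\mu]\times\{\pm1\}^E$, and write the symbol of attribute $j$ as $y_j=(\tau_j,(\sigma_{j,e})_{e\in E})$. Define
$$M=\{j\in[\mu^2]:\tau_j=1\},\qquad s_e=\prod_{j\in\mathrm{pa}(e)}\sigma_{j,e}.$$
Call $e$ *active* if $J_e\subseteq M$, and call $y$ *crowded* if $|M|>\mu+\Delta$. For uniform $Y$, Chebyshev's inequality gives
$$\Pr\big(\big||M|-\mu\big|>\Delta\big)\le\mu^{-1/3}.\tag{4}$$
Both channels draw a vector $V\in\{\pm1\}^E$ from a law that depends only on $M$, and output $W_e=s_eV_e$.

**Step 3: the clean channel.** Under $\Phi^{\rm cl}$ the $V_e$ are independent, with mean $\theta$ if $e$ is active and mean zero otherwise. This gives (a).

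If $|M|\ge\ell$, at least $A$ labels are active. Consider the event that the average of $s_eW_e$ over $A$ of them exceeds $\theta/2$. By Hoeffding's inequality, it has probability at least $1-e^{-A\theta^2/8}$ under the channel and at most $e^{-A\theta^2/8}$ under the uniform law. Together with (4), this gives (b).

**Step 4: the corrupted channel.** Take $\psi_u$ from Lemma 3, and set $\psi_u\equiv0$ for $u>\mu+\Delta$. For distinct labels $e,e'$, write $J=J_e\cup J_{e'}$ and $u=|J|\ge\ell$, and define
$$C_{ee'}(M)=\kappa\,\mathbf 1\{J\subseteq M\}\,\psi_u(|M\setminus J|).$$
We construct a law for $V$ with full support such that, for every $M$,
$$\mathbb E[V_eV_{e'}\mid M]=C_{ee'}(M),\qquad\mathbb E\Big[\prod_{e\in F}V_e\,\Big|\,M\Big]=0\ \text{ whenever }|F|\in\{1,3\}.\tag{5}$$

*Case 1: $y$ is not crowded.* Draw $\xi$. Given $\xi$, draw the $V_e$ independently, with mean $\theta\xi$ for active labels and mean zero for the others. By (3), this law has full support, its moments of orders one and three vanish, and $\mathbb E[V_eV_{e'}\mid M]=\kappa\mathbf 1\{J\subseteq M\}$. If $J\subseteq M$, then $u\le\mu+\Delta$ and $|M\setminus J|\le\mu+\Delta-u$. So Lemma 3(i) gives (5).

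*Case 2: $y$ is crowded.* By Lemma 3(ii), $|C_{ee'}(M)|\le e^{-c_1\mu}$. A nonzero entry requires
$$J_e,J_{e'}\subseteq M,\qquad|M|\le u+4\mu\le6\mu,\qquad|J_e\setminus J_{e'}|=|J_{e'}\setminus J_e|=u-\ell\le2\Delta.$$
For each $e$ there are thus at most $A(6\mu+1)^{4\Delta}=e^{o(\mu)}$ nonzero entries. Hence $\sum_{e'\ne e}|C_{ee'}(M)|\le\frac12$ for large $\mu$.

Let $\Gamma$ be the symmetric matrix with unit diagonal and off-diagonal entries $\sin(\frac\pi2C_{ee'}(M))$. Its off-diagonal absolute row sums are at most $\pi/4<1$, so it is positive definite. Let $V$ be the vector of signs of a centered Gaussian vector with covariance $\Gamma$. This law has full support, and its odd moments vanish by symmetry. Sheppard's formula gives $\mathbb E[V_eV_{e'}\mid M]=\frac2\pi\arcsin\Gamma_{ee'}=C_{ee'}(M)$. So (5) holds.

This defines a noisy channel $\Phi^{\rm ad}$. The two channels can be coupled to agree whenever $y$ is not crowded and $\xi=1$. Property (c) follows from (3) and (4).

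**Step 5: complexity.** Let $S\subseteq[K]$ satisfy $|S|<\ell+(4-\eta)\mu$. We show that, under $\Phi^{\rm ad}$,
$$\mathbb E\Big[\prod_{e\in F}W_e\,\Big|\,Y_S\Big]=0\qquad\text{for every nonempty }F\subseteq E.\tag{6}$$
Given all of $Y$, this product has mean
$$\Big(\prod_{e\in F}\prod_{j\in\mathrm{pa}(e)}\sigma_{j,e}\Big)\cdot\mathbb E\Big[\prod_{e\in F}V_e\,\Big|\,M\Big].\tag{7}$$

Suppose that some $e\in F$ has an attribute $j\in\mathrm{pa}(e)\setminus S$. The sign $\sigma_{j,e}$ occurs exactly once in (7), and it is independent of $Y_S$, $M$ and all other signs. So (6) holds.

Otherwise $S$ contains $\mathrm{pa}(e)$ for every $e\in F$. Then $|S|\ge\ell+|F|\mu$, which forces $|F|\le3$. The cases $|F|\in\{1,3\}$ follow from (5).

Finally, let $F=\{e,e'\}$, with $J$ and $u$ as in Step 4. The signs in (7) and the indicator $\mathbf 1\{J\subseteq M\}$ are determined by $Y_S$. The only other nonconstant factor is $\psi_u(|M\setminus J|)$, which is identically zero if $u>\mu+\Delta$. The number of shared attributes in $S\setminus J$ is at most $|S|-u-2\mu<(2-\eta)\mu$. So Lemma 3(iii) gives (6) when $u\le\mu+\Delta$.

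By (6), $W$ is uniform given $Y_S$. The channel therefore has complexity at least
$$r=\lceil\ell+(4-\eta)\mu\rceil\ge(5-2\eta)\mu\ge\Big(\frac52-\eta\Big)p,$$
where we used $\Delta\le\eta\mu$. This proves (d). ∎

### A.3 Lower bound theorems: proofs

Apply Lemma 1 with $\beta=\alpha/100$ and $\eta=\gamma$. Everything it provides is now a constant. Let $n\to\infty$ through powers of two.

Represent each attribute $X_j\in[n]$ by $\log_2n$ root nodes. For each $e\in E$, add a node $W_e$ whose parents are the bits of the attributes in $\mathrm{pa}(e)$. This graph does not depend on the secret, and
$$m=K\log_2n+|E|n^p=\Theta(n^p).$$
Since $r/2\ge(\frac54-\frac\gamma2)p$ and $p\ge3$, for large $n$ we have
$$m^{5/4-\gamma}\le n^{r/2-\gamma}.\tag{8}$$

Let $\mathbb P_z$ and $\mathbb Q_z$ be the planted distributions of $\Phi^{\rm cl}$ and $\Phi^{\rm ad}$. By Lemma 1(a), $\mathbb P_z$ is a $\frac14$-balanced network on this graph, with uniform roots and $P_0=n^{-p}$. The same is true of $\mathbb U$, which is also the null distribution of $\Phi^{\rm ad}$. For every fixed $x$, the vector $z(x)$ is uniform on $\Sigma^K$. Lemma 1(b) and (c) therefore give
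$$\mathbb E_z\,d_{TV}(\mathbb P_z,\mathbb U)\ge0.999,\qquad\mathbb E_z\,d_{TV}(\mathbb P_z,\mathbb Q_z)\le\alpha/100.\tag{9}$$

**Proof of Theorem 1.** Suppose that such a learner exists. We build a test for the planted problem of $\Phi^{\rm ad}$. Run the learner on the given samples to obtain $\widehat{\mathbb P}$. Then estimate
$$d_{TV}(\widehat{\mathbb P},\mathbb U)=\mathbb E_{\omega\sim\mathbb U}\max\Big\{0,\,1-\frac{\widehat{\mathbb P}(\omega)}{\mathbb U(\omega)}\Big\}$$
to within $0.04$, with probability $0.99$, using a constant number of draws from $\mathbb U$. Answer "planted" if the estimate exceeds $0.45$. The test runs in time polynomial in $n$.

*Null case.* The data is a clean sample from the network $\mathbb U$. So the test answers "planted" with probability at most $\frac13+0.01$.

*Planted case.* Consider the following adversary for $\mathbb P_z$. It proposes a replacement for each clean point independently, using an optimal coupling of $\mathbb P_z$ and $\mathbb Q_z$. It carries out the replacements if at most $\alpha N$ points would change, and otherwise does nothing. This adversary has power $\alpha$, and its proposals have law $\mathbb Q_z^N$. By (9) and Markov's inequality, its output equals the proposals with probability at least $0.99$, over $z$ and the data.

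Also by (9), $d_{TV}(\mathbb P_z,\mathbb U)\ge0.9$ with probability at least $0.99$. When this holds and the learner succeeds, $d_{TV}(\widehat{\mathbb P},\mathbb U)\ge0.5$. So the test answers "planted" with probability at least $\frac23-0.03$.

The advantage exceeds $\frac14$. By (8) and Lemma 1(d), this contradicts Assumption 1. ∎

**Proof of Theorem 2.** Keep the root nodes, and replace each label $e$ as follows. Order its $p\log_2n$ parent bits. For every nonempty prefix of an assignment to these bits, add a deterministic node indicating whether the bits begin with that prefix. This node needs at most two parents: the last bit of the prefix and the node of the preceding prefix.

For each full assignment, add one more node whose only parent is the indicator of that assignment. If the indicator is off, this node equals $-1$. Otherwise it has the law of $W_e$ given that assignment.

The new graph has in-degree at most two and $d=\Theta(n^p)$ nodes, so (8) holds with $d$ in place of $m$. Its node values are obtained from $(X,W)$ by an efficiently computable injective map $\iota$ that does not depend on $z$. The images of $\mathbb P_z$ and $\mathbb U$ under $\iota$ are Bayesian networks on the new graph. The map preserves total variation distances and the number of altered points. The preceding proof now applies to the images of all samples and distributions under $\iota$. ∎

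**Proof of Theorem 3.** The two distance bounds are (9). Put $\delta=\gamma/(2Kp)$ and $D=\lfloor m^\delta\rfloor$, so that $D\le n^{\gamma/K}$ for large $n$.

**Step 1** Let $L_z=\mathbb Q_z/\mathbb U-1$. The likelihood ratio of the planted sample $(\omega_1,\dots,\omega_N)$ is
$$\sum_{I\subseteq[N]}\mathbb E_z\prod_{i\in I}L_z(\omega_i).$$
Under $\mathbb U^N$ these summands are orthogonal, and those with $|I|>D$ are orthogonal to $T$. Let $z'$ be an independent copy of $z$, and put $Z=\mathbb E_{\mathbb U}[L_zL_{z'}]$. The Cauchy–Schwarz inequality gives
$$\big(\mathbb E_z\mathbb E_{\mathbb Q_z^N}T-\mathbb E_{\mathbb U^N}T\big)^2\le\operatorname{Var}_{\mathbb U^N}(T)\sum_{j=1}^D\binom Nj\,\mathbb EZ^j.\tag{10}$$

**Step 2** Let $\varphi(y,w)=2^{|E|}\Phi^{\rm ad}(w\mid y)-1$, and put $\Psi(y,y')=\mathbb E_w[\varphi(y,w)\varphi(y',w)]$, with $w$ uniform. Then
$$Z=n^{-K}\sum_{x\in[n]^K}\Psi(z(x),z'(x)).$$
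View $\Psi$ as a function of the $K$ independent pairs $(y_j,y'_j)$. By Lemma 1(d) and the independence of $y$ and $y'$, its conditional mean given fewer than $r$ pairs is zero. Its orthogonal Hoeffding decomposition is therefore $\Psi=\sum_{|S|\ge r}\Psi_S$, and
$$Z=\sum_{|S|\ge r}n^{-|S|}\sum_{x_S\in[n]^S}\Psi_S\big((z_j(x_j),z'_j(x_j))_{j\in S}\big).$$
Each summand has mean zero in each of its arguments, and distinct summands involve distinct sets of independent variables. They are thus orthogonal, which gives $\mathbb EZ=0$ and $\mathbb EZ^2\le n^{-r}\,\mathbb E\Psi^2$.

**Step 3** We use the general hypercontractive inequality (O'Donnell, 2014, Theorem 10.21). It implies that a function $f$ of degree at most $K$ in independent uniform variables on a set of size $q$ satisfies $\|f\|_j\le(qj)^{K/2}\|f\|_2$ for $j\ge2$. Apply it to $Z$, with $q=|\Sigma|^2$. For a constant $C$, the sum in (10) is at most
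$$\sum_{j=2}^D\big(CND^{K/2}n^{-r/2}\big)^j\le\sum_{j\ge2}\big(Cn^{-\gamma/2}\big)^j=o(1),$$
where we used (8). ∎

## Appendix B. Upper bound proof

**Proof of Proposition 4.** Let $\mathcal Q$ be the set of networks on $G$ whose table entries are multiples of $1/\lceil d/\alpha\rceil$. Then $\log|\mathcal Q|=O(m\log(d/\alpha))$. Rounding the true table and coupling node by node gives some $\mathbb P^*\in\mathcal Q$ with $d_{TV}(\mathbb P,\mathbb P^*)\le\alpha$.

Consider the at most $|\mathcal Q|^2$ events $\{\omega:Q(\omega)>Q'(\omega)\}$ with $Q,Q'\in\mathcal Q$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all of their clean empirical frequencies are within $\alpha$ of their probabilities under $\mathbb P$. Corruption changes each frequency by at most $\alpha$.

Let $\widehat{\mathbb P}\in\mathcal Q$ minimize the largest discrepancy from the corrupted frequencies of these events. The discrepancy of $\mathbb P^*$ is at most $3\alpha$, so the same holds for $\widehat{\mathbb P}$. The distance $d_{TV}(\widehat{\mathbb P},\mathbb P^*)$ is attained on one of the events and is therefore at most $6\alpha$. Hence $d_{TV}(\widehat{\mathbb P},\mathbb P)\le7\alpha$. ∎
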